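# Single Time Scale Actor-Critic Learning - A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Di Castro, Volkinshtein and Meir showed that a temporal difference actor-critic algorithm approaches a neighborhood of the stationary set of the average reward, although its two components share one time scale. We give a short, self-contained proof which works directly with the iterates. It needs no limiting differential equation, no martingale convergence theorem, no upcrossing argument and no prior bound on the iterates. The conclusion is also stronger: once the critic's gains exceed a fixed constant, the gradient and the critic's error tend to zero with probability 1.

## 1 Introduction

In actor-critic (AC) learning, the actor follows an estimated policy gradient [13, 16], and the critic supplies the values from which the estimate is formed. The critic's target therefore moves whenever the actor does. Classical analyses [3, 11] remove this difficulty by letting the ratio of the actor's step to the critic's step tend to zero. Di Castro, Volkinshtein and Meir [7] kept the ratio fixed. Their main result, Theorem 2.6, states that for constant critic gains $\Gamma_\eta,\Gamma_h$,

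$$
\Gamma_\eta\ge \frac{B_{\dot\eta}^2}{\epsilon_\eta},\quad \Gamma_h\ge \frac{B_{\dot h}^2}{\epsilon_h}
\quad\Longrightarrow\quad
\limsup\|\nabla\eta(\theta)\|\le B_C\epsilon_\eta+|\mathcal X|B_D\epsilon_h. \tag{1}
$$

Here $\eta$ is the average reward, $\mathcal X$ is the state set, and the $B$'s are constants. Their proof passes to an ordinary differential equation (ODE) by a theorem of Kushner and Yin [12], and then studies that ODE. The online version in [6] follows the same two stages.

More recent work estimates the coupled errors directly. Chen, Sun and Yin [4] and Shen and Chen [15] combine the objective and the squared tracking error in one potential, and exploit the smoothness of the critic's target. These are the closest precedents for our argument, and both ideas are taken from them. Related potentials appear in [9, 10], and small gain arguments in [5, 14]. The AC results of [4, 5, 14, 15] allow function approximation and give rates. However, they assume a contraction property of the critic, and they bound time averages of expected errors. A further argument is needed to reach a pathwise statement such as (1). In stochastic gradient theory this is usually done by martingale convergence and a study of the excursions of the gradient between two levels [2].

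Three observations shorten the route. First, the critic's temporal difference (TD) errors telescope, as is familiar for TD(1) [1], so that its contraction follows by completing a square. Second, comparing the actor's step with the step it would take under an exact critic controls the moving target. This makes both the projection used in [5, 7] and the uniform variance bound used in [15] unnecessary. Third, the *cube* of the error, truncated at 1, has finite expected total variation, and so converges. This last step is a stochastic version of a device associated with Barbălat's lemma [8, 17].

## 2 A Direct Analysis of the Actor-Critic Algorithm

Statement (1) can be read as concerning the random iterates, or the ODE written down in [7]. We prove it in both senses. The two proofs are independent of each other, and are given in full in Sections A–C.

### 2.1 Problem Formulation

A Markov decision process has a finite state set $\mathcal X$ of size $N$, a finite action set, transition probabilities $P(y|x,u)$, and rewards with $|r(x)|\le B_r$. A policy $\mu(u|x,\theta)$, $\theta\in\mathbb R^K$, induces the matrix $P(\theta)$ with entries $P(y|x,\theta)=\sum_u\mu(u|x,\theta)P(y|x,u)$. Let $\bar{\mathcal P}$ be the closure of the set of these matrices. Norms are Euclidean. The following conditions are contained in Assumptions 2.1 and 2.2 of [7].

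**Assumption 2.1.** *(i) Every matrix in $\bar{\mathcal P}$ is irreducible. (ii) The policy is twice differentiable in $\theta$, with bounded first and second derivatives. (iii) The score $\psi=\nabla\mu/\mu$ is bounded.*

Fix a state $x^*$ and let $\tau=\min\{n>0:x_n=x^*\}$. A *cycle* is a trajectory from $x_0=x^*$ up to time $\tau$. Write $T_x=\mathrm E_x\tau$ and $T=T_{x^*}$. For $x\ne x^*$, let $p_x$ be the probability that a cycle visits $x$. All these quantities depend on $\theta$.

The average reward $\eta(\theta)$ and the differential values $h(x|\theta)$ solve Poisson's equation[^1]

$$
\eta(\theta)+h(x|\theta)-\sum_yP(y|x,\theta)h(y|\theta)=r(x),\qquad h(x^*|\theta)=0. \tag{2}
$$

We collect the unknowns in a vector $w(\theta)\in\mathbb R^{\mathcal X}$, the *critic's target*. Its entries are $w_x=h(x|\theta)$ for $x\neq x^*$ and $w_*=\eta(\theta)$, where the subscript $*$ stands for $x^*$.

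**Lemma 2.1.** *Equation (2) has a unique solution, and $w$ and its first two derivatives are bounded. There are constants $\delta\in(0,1]$ and $B_T$ such that $p_x\ge\delta$ and $1\le T_x\le B_T$ for all $\theta$. The moments $\mathrm E_x\tau^2$ are bounded as well.*

The proof is in Section A. We set $G=\sup_\theta\|\nabla\eta(\theta)\|$ and $L=\sup_{x,\theta}\|\nabla h(x|\theta)\|$.

### 2.2 The algorithm and its convergence on a single time scale

Algorithm 1 is the algorithm of [7], except that the projection of $\theta$ is postponed to Section 3. The projection of the critic is optional.

---

**Algorithm 1** TD based actor-critic

**Given:** gains $\Gamma_\eta,\Gamma_h>0$, steps $\gamma_m>0$ with $\sum\gamma_m=\infty$ and $\sum\gamma_m^2<\infty$, a function $f:\mathcal X\to\mathbb R$, and a closed interval $I$ containing all values of $h$ (possibly $I=\mathbb R$).

**Start** from any $\theta_0$, $\tilde\eta_0$ and $\tilde h_0:\mathcal X\to I$. The entry $\tilde h(x^*)$ is always $0$.

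**For** $m=0,1,\dots$, run one cycle under $\theta_m$, and put

$$\tilde d_n=r(x_n)-\tilde\eta_m+\tilde h_m(x_{n+1})-\tilde h_m(x_n),\qquad \psi_n=\psi(x_n,u_n|\theta_m),$$

$$Y=\sum_{n<\tau}\psi_n\big(\tilde d_n+f(x_n)\big),\qquad Z_*=\sum_{n<\tau}\big(r(x_n)-\tilde\eta_m\big),\qquad Z_x=\sum_{n_x\le n<\tau}\tilde d_n.$$

Here $n_x$ is the time of the cycle's first visit to $x\ne x^*$, and $Z_x=0$ if there is none.

- **Critic:** $\tilde\eta_{m+1}=\tilde\eta_m+\gamma_m\Gamma_\eta Z_*$. For $x\ne x^*$, $\tilde h_{m+1}(x)$ is the point of $I$ nearest to $\tilde h_m(x)+\gamma_m\Gamma_hZ_x$.
- **Actor:** $\theta_{m+1}=\theta_m+\gamma_mY$.

---

Arrange $\tilde\eta_m$ and $\tilde h_m$ in a vector $\tilde w_m$ in the same way as $w$, and define

$$e_m=\tilde w_m-w(\theta_m),\qquad g_m=\nabla\eta(\theta_m).$$

Let $Y^\circ$ be the value that $Y$ would take on the same cycle if $\tilde w_m$ were replaced by $w(\theta_m)$. We write $\mathrm E_m$ for expectation given the earlier cycles, and drop the index $m$ from variables within a single step. The letter $B$ denotes a positive constant, possibly different at each occurrence, which depends only on the decision process, the policy class and $f$. In particular, *$B$ never depends on the gains*.

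**Lemma 2.2.** *In each cycle,*

$$\|Y^\circ\|\le B\tau,\qquad \|Y-Y^\circ\|\le B\tau\|e\|,\qquad \|Z\|\le B\tau(1+\|e\|), \tag{3}$$

$$\mathrm E_mY^\circ=Tg,\qquad \mathrm E_mZ_*=-Te_*,\qquad \mathrm E_mZ_x=-p_x(e_x+T_xe_*)\quad(x\ne x^*). \tag{4}$$

The first identity in (4) is the policy gradient theorem in regenerative form [13]. It is proved, with the rest of the lemma, in Section A. We can now state the main result, which is proved in Section B.

**Theorem 2.3.** *Under Assumption 2.1 there is a constant $\Gamma_0$, independent of the steps and the initial values, such that $\min(\Gamma_\eta,\Gamma_h)\ge\Gamma_0$ implies $g_m\to0$ and $e_m\to0$ with probability 1. For all positive gains, with probability 1,*

$$\limsup_{m\to\infty}\|\nabla\eta(\theta_m)\|\le G\Gamma_0\left(\frac1{\Gamma_\eta}+\frac1{\Gamma_h}\right). \tag{5}$$

For any $B_C,B_D>0$, inequality (5) gives (1) with $B_{\dot\eta}^2=G\Gamma_0/B_C$ and $B_{\dot h}^2=G\Gamma_0/(NB_D)$.

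We turn to the second reading of (1). The ODE of [7] is

$$
\begin{aligned}
\dot\theta&=T\nabla\eta+C\,(\eta-\tilde\eta)+\sum_xD^{(x)}\big(h(x|\theta)-\tilde h(x)\big),\\
\dot{\tilde h}(x)&=\Gamma_h\big(h(x|\theta)-\tilde h(x)\big)+\Gamma_hT(\eta-\tilde\eta),\qquad x\in\mathcal X,\\
\dot{\tilde\eta}&=\Gamma_\eta T(\eta-\tilde\eta),
\end{aligned}\tag{6}
$$

where

$$C=\mathrm E_{x^*}\sum_{n<\tau}\psi_n,\qquad D^{(x)}=\mathrm E_{x^*}\sum_{n<\tau}\big(\mathbb 1\{x_{n+1}=x\}+\mathbb 1\{x_n=x\}\big)\psi_n.$$

This field is not exactly the mean increment of Algorithm 1. For example, (4) has the factor $p_x$, and has $T_x$ in place of $T$. We therefore treat (6) separately, in Section C. Let $B_D$ bound all the norms $\|D^{(x)}(\theta)\|$.

**Theorem 2.4.** *Under Assumption 2.1, let $\Gamma_1=NB_DL\sqrt{B_T}$. If $\Gamma_h>\Gamma_1$, then $\nabla\eta(\theta(t))\to0$ along every solution of (6). For all positive gains,*

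$$\limsup_{t\to\infty}\|\nabla\eta(\theta(t))\|\le G\Gamma_1/\Gamma_h.$$

Thus (1) holds for (6) with any $B_{\dot h}^2\ge LG\sqrt{B_T}$, and no condition on $\Gamma_\eta$ is needed.[^2]

## 3 Projection of the Actor and the Limiting ODE

Nothing in this section is used to prove Theorems 2.3 and 2.4.

In [7], both $\theta$ and $\tilde h$ are projected onto a box in order to keep them bounded. System (6) has no boundary term, and so describes runs on which this projection eventually stops acting. Some restriction of this kind is necessary for (1). Take states and actions in $\{0,1\}$, with $r(x)=x$, $P(1|x,u)=\frac14+\frac u2$, and $\mu(1|x,\theta)=\sigma(\theta)$, the logistic function. Then $\eta=\frac14+\frac12\sigma(\theta)$. Its derivative is bounded away from zero on any bounded interval, however large the gains are.

**Corollary 3.1.** *Suppose that Algorithm 1 is supplemented by a projection of $\theta$, of $\tilde h$, or of both. The conclusions of Theorem 2.3 hold almost surely on the event that this additional projection acts only finitely often.*

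*Proof.* For each $j$, start Algorithm 1 from the projected run's values at step $j$, with steps $\gamma_j,\gamma_{j+1},\dots$ and the same source of randomness. Conditionally on the past, Theorem 2.3 applies to each of these countably many runs. On the stated event, the projected run eventually coincides with one of them. ∎

For completeness we also recover the intermediate result of [7], Theorem 2.5, using the exact mean field. Put $z=(\theta,\tilde w)$, $\Gamma_*=\Gamma_\eta$, and $\Gamma_x=\Gamma_h$ for $x\ne x^*$. Define $F$ by $F(z_m)=\big(\mathrm E_mY,(\Gamma_x\mathrm E_mZ_x)_x\big)$.

**Proposition 3.2.** *Let the gains be arbitrary, and project $\theta$ and $\tilde h$ onto a bounded box. Let $z^m(\cdot)$ solve $\dot z=F(z)$ with $z^m(0)=z_m$. Almost surely on the event that projections act only finitely often, for every $S>0$,*

$$\sup\Big\{\|z_k-z^m(t)\|:\ k\ge m,\ t=\gamma_m+\dots+\gamma_{k-1}\le S\Big\}\to0\qquad(m\to\infty).$$

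The argument is the standard one [12], and is given in Section D.

## 4 Discussion

The neighborhood in (1) is what one expects if the critic's target is only known to move at bounded speed. In fact its mean speed is bounded by a multiple of $\|g\|+\|e\|$, which is the quantity that the potential dissipates. A fixed gain therefore suffices for exact convergence. Passing from this estimate in the mean to every late iterate takes only the four lines of Step 4 below. That step uses nothing specific to reinforcement learning, and may be of use for other coupled recursions. We make no claim of exact convergence for gains below the thresholds.

## A Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** Consider the probabilities $\Pr_x(\tau\le N)$, and the probabilities that a cycle visits $x\neq x^*$ within its first $N$ steps. Each is a polynomial in the transition matrix. Each is positive on $\bar{\mathcal P}$, as one sees by following a shortest path. By compactness they have a common lower bound $\delta>0$. Hence $p_x\ge\delta$ and $\Pr_x(\tau>kN)\le(1-\delta)^k$, which bounds the moments of $\tau$.

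For $P\in\bar{\mathcal P}$ and any function $\varphi$ with $\varphi(x^*)=0$,

$$\mathrm E_x\sum_{n<\tau}(\varphi-P\varphi)(x_n)=\varphi(x). \tag{7}$$

Indeed, the event $\{n<\tau\}$ is determined by $x_0,\dots,x_n$. We may thus replace $P\varphi(x_n)$ by $\varphi(x_{n+1})$, and the sum telescopes.

Write (2) as $Mw=r$, where the square matrix $M$ is affine in $P$. Suppose that $a+\varphi-P\varphi=0$ with $a\in\mathbb R$ and $\varphi(x^*)=0$. Then (7) at $x^*$ gives $a=0$, and at the other states it gives $\varphi=0$. So $M$ is invertible on the compact set $\bar{\mathcal P}$, and $M^{-1}$ is bounded there. Two applications of $\partial M^{-1}=-M^{-1}(\partial M)M^{-1}$ bound the derivatives of $w=M^{-1}r$. ∎

**Proof of Lemma 2.2.** Replacing $\tilde w$ by the bounded vector $w(\theta)$ changes $\tilde d_n$ by at most $3\|e\|$. Since $r$, $f$ and $\psi$ are bounded, (3) follows.

Given the history up to $x_n$, the score $\psi_n$ has mean zero. The $n$th term of $Y^\circ$ therefore has conditional mean

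$$\sum_y\nabla P(y|x_n,\theta)\,h(y|\theta)=g+(\nabla h-P\nabla h)(x_n),$$

where the equality is the derivative of (2). Summing over the cycle and applying (7) to $\nabla h$ gives $\mathrm E_mY^\circ=Tg$.

Next, (7) with $\varphi=h$ gives

$$\mathrm E_x\sum_{n<\tau}\big(r(x_n)-\tilde\eta\big)=h(x|\theta)-T_xe_*.$$

At $x=x^*$ this is the formula for $\mathrm E_mZ_*$. If the cycle visits $x\ne x^*$, then $Z_x$ telescopes to $\sum_{n_x\le n<\tau}(r(x_n)-\tilde\eta)-\tilde h(x)$. The Markov property at time $n_x$ now gives the formula for $\mathrm E_mZ_x$. ∎

## B Proof of Theorem 2.3

Let $\Delta$ denote the change during one update, so that, for example, $\Delta w=w(\theta_{m+1})-w(\theta_m)$. Put

$$s^2=\|g\|^2+\|e\|^2,\qquad \rho=\gamma^2(1+\|e\|^2),\qquad \Gamma=\min(\Gamma_\eta,\Gamma_h).$$

Constants in $O(\cdot)$ are deterministic and independent of $m$. Unlike $B$, they may depend on the gains. The functions $w$ and $\nabla\eta$ are Lipschitz, and projection onto $I$ cannot lengthen the critic's step. Hence (3) gives

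$$\mathrm E_m\big(\|\Delta\theta\|^2+\|\Delta w\|^2+\|\Delta g\|^2+\|\Delta e\|^2\big)=O(\rho). \tag{8}$$

**Step 1: the actor.** By Lemma 2.2, $\|\mathrm E_mY-Tg\|\le B\|e\|$. Taylor's formula and $T\ge1$ give

$$\mathrm E_m\Delta\eta\ \ge\ \gamma\big(\|g\|^2-B\|g\|\|e\|\big)-O(\rho)\ \ge\ \gamma\big(\tfrac12s^2-B_1\|e\|^2\big)-O(\rho), \tag{9}$$

where $B_1=(1+B^2)/2$.

**Step 2: the critic.** Split the motion of the target as

$$\Delta w=\big[w(\theta+\gamma Y)-w(\theta+\gamma Y^\circ)\big]+\big[w(\theta+\gamma Y^\circ)-w(\theta)\big].$$

By (3), the first bracket has norm at most $B\gamma\tau\|e\|$. The second differs from $\gamma w'(\theta)Y^\circ$ by at most $B\gamma^2\tau^2$, where $w'$ is the Jacobian. Since $\mathrm E_mY^\circ=Tg$,

$$\|\mathrm E_m\Delta w\|\le B\gamma s+B\gamma^2. \tag{10}$$

We measure the critic's error by

$$Q(e)=\sum_x\frac{c_xe_x^2}{\Gamma_x},\qquad (c_*,\Gamma_*)=(NB_T^2,\Gamma_\eta),\qquad (c_x,\Gamma_x)=(1,\Gamma_h)\ \text{ for }x\ne x^*.$$

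Before projection the new error is $e+v$, where $v_x=\gamma\Gamma_xZ_x-\Delta w_x$. Since $I$ contains the true values, projection cannot increase $Q$. Therefore

$$\Delta Q\le2\gamma\sum_xc_xe_xZ_x-2\sum_x\frac{c_xe_x\Delta w_x}{\Gamma_x}+Q(v).$$

By (4) and the inequality $-2e_x(e_x+T_xe_*)\le-e_x^2+T_x^2e_*^2$, the first term has conditional mean at most

$$\gamma\Big(-2NB_T^2e_*^2-\delta\sum_{x\ne x^*}e_x^2+NB_T^2e_*^2\Big)\le-\gamma\delta\|e\|^2.$$

By (10), the second has conditional mean at most $(B/\Gamma)\|e\|(\gamma s+\gamma^2)$. By (3) and (8), the third has conditional mean $O(\rho)$. Thus, for a constant $B_2$ independent of the gains,

$$\mathrm E_m\Delta Q\le\gamma\Big(-\delta\|e\|^2+\frac{B_2}{\Gamma}s^2\Big)+O(\rho). \tag{11}$$

**Step 3: adding the two estimates.** Define

$$V=1+B_r-\eta(\theta)+\frac{B_1}{\delta}Q(e),\qquad \Gamma_0=\frac{4B_1B_2}{\delta},$$

and assume $\Gamma\ge\Gamma_0$. Note that $V\ge1$ and $\rho=O(\gamma^2V)$. The terms in $\|e\|^2$ from (9) and (11) cancel. For some constant $A$, this leaves

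$$\mathrm EV_{m+1}\le(1+A\gamma_m^2)\,\mathrm EV_m-\tfrac14\gamma_m\mathrm Es_m^2.$$

Since $\prod(1+A\gamma_m^2)<\infty$, the sequence $\mathrm EV_m$ is bounded. Summing the inequality then gives

$$\sum_m\mathrm E\big(\gamma_ms_m^2+\rho_m\big)<\infty. \tag{12}$$

**Step 4: the cube.** Let $a=\min(s,1)$. By (8), $\mathrm E_m|\Delta a|^2=O(\rho)$, and hence $\mathrm E_m|\Delta a|=O(\gamma(1+s))$. Taylor's formula on $[0,1]$ and the inequality $a^2(1+s)\le2s^2$ give

$$\mathrm E_m\big|\Delta(a^3)\big|\le3a^2\,\mathrm E_m|\Delta a|+3\,\mathrm E_m|\Delta a|^2=O(\gamma s^2+\rho).$$

By (12), both $\sum|a_{m+1}^3-a_m^3|$ and $\sum\gamma_ma_m^2$ have finite expectation, and so are finite with probability 1. The first sum shows that $a_m$ converges. The second, together with $\sum\gamma_m=\infty$, shows that the limit is $0$. Hence $g_m\to0$ and $e_m\to0$.

This also proves (5) when $\Gamma\ge\Gamma_0$. When $\Gamma<\Gamma_0$, the right side of (5) is at least $G$, and the bound holds trivially. ∎

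## C Proof of Theorem 2.4

The score has conditional mean zero, so $C=0$ and $\sum_xD^{(x)}=2C=0$. Set $g=\nabla\eta(\theta)$ and

$$k_x=\big(h(x|\theta)-\tilde h(x)\big)-\big(h(x^*|\theta)-\tilde h(x^*)\big),\qquad b=\sum_xD^{(x)}k_x.$$

The variable $\tilde\eta$ drops out of (6), leaving

$$\dot\theta=Tg+b,\qquad \dot k_x=\nabla h(x|\theta)\cdot\dot\theta-\Gamma_hk_x.$$

Expanding $\|b\|^2=\|\dot\theta-Tg\|^2$ and using $\|b\|^2\le NB_D^2\|k\|^2$, we find

$$2\dot\eta=\frac{T^2\|g\|^2+\|\dot\theta\|^2-\|b\|^2}{T}\ge\|g\|^2+\frac{\|\dot\theta\|^2}{B_T}-NB_D^2\|k\|^2.$$

Also, since $2L|k_x|\|\dot\theta\|\le\Gamma_hk_x^2+L^2\|\dot\theta\|^2/\Gamma_h$,

$$\frac{d}{dt}\|k\|^2\le\frac{NL^2}{\Gamma_h}\|\dot\theta\|^2-\Gamma_h\|k\|^2.$$

Combining the two inequalities gives

$$\frac d{dt}\Big(2\eta-\frac{NB_D^2}{\Gamma_h}\|k\|^2\Big)\ge\|g\|^2+\Big(1-\frac{\Gamma_1^2}{\Gamma_h^2}\Big)\frac{\|\dot\theta\|^2}{B_T}.$$

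The function being differentiated is at most $2B_r$. If $\Gamma_h>\Gamma_1$, it follows that $g$ and $\dot\theta$ are square integrable on $[0,\infty)$. Then $\|g\|^2$ converges, because its derivative is bounded in absolute value by the integrable function $B\|g\|\|\dot\theta\|$. Being integrable itself, it converges to $0$. If $\Gamma_h\le\Gamma_1$, then $\|g\|\le G\le G\Gamma_1/\Gamma_h$. ∎

## D Proof of Proposition 3.2

Let $\tau_m$ be the length of cycle $m$. Since $\mathrm E\sum\gamma_m^2\tau_m^2<\infty$, we have $\gamma_m\tau_m\to0$ almost surely. Eventually, then, $\tilde\eta_{m+1}$ is a convex combination of $\tilde\eta_m$ and rewards, and so $z_m$ is almost surely bounded.

Write the unprojected increment as $\gamma_m(F(z_m)+\xi_m)$. By (3), the square integrable martingale $\sum\gamma_m\xi_m$ has almost surely summable conditional variances. It therefore converges almost surely.

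As in Section A, $\mathrm E_mY=\sum_{x,y}\nu_x\nabla P(y|x,\theta)\tilde h(y)$, where $\nu_x$ is the mean number of visits to $x$ at times $n<\tau$ of a cycle. The quantities $\nu_x$, $p_x$ and $T_x$ are determined by first step linear equations, which are nonsingular on $\bar{\mathcal P}$ by irreducibility. As in Lemma 2.1, they are bounded and Lipschitz in $\theta$. Thus $F$ is affine in $\tilde w$, with bounded Lipschitz coefficients.

Consequently, up to time $S$ all the solutions $z^m$ stay in one bounded set, on which $F$ is Lipschitz. Once the projections have stopped, Gronwall's inequality bounds the supremum in the proposition by a multiple, independent of $m$, of

$$\sup_{k\ge m}\Big\|\sum_{j=m}^k\gamma_j\xi_j\Big\|+\sup_{j\ge m}\gamma_j.$$

This tends to zero. ∎

## Footnotes

[^1]: The sum defining $h$ in [7] includes the time $\tau$, which adds $r(x^*)-\eta(\theta)$ to every entry. This changes neither the TD signal nor the differences $k_x$ used in Section C.

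[^2]: The constants in (1) and the projection set are specified in a supplement to [7] which we have not seen. We read the constants as quantities independent of the gains, and supply our own values. Any $B_{\dot h}\ge\max(1,LB_TG)$ is admissible for (6). The product $LB_TG$ is the first term of the chain rule bound on $|dh(x|\theta(t))/dt|$.
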